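\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{{\mathbf{R}}}
\newcommand{\E}{{\mathbf{E}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Isoperimetric manifolds and converses to the spherical and Gaussian isoperimetric theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A probability metric space is called isoperimetric if, for each $t$, one set solves the problem
\begin{equation}\label{abstr}
\min\{\mu(A^h):\ \mu(A)\geq t\}
\end{equation}
for all enlargement radii $h$. On such spaces the optimal deviation from the mean bound for Lipschitz functions is known. We study this property for complete connected Riemannian manifolds of dimension $n\geq2$, without boundary and with a smooth positive density. We prove that it forces solutions for all $t$ to come from a single Lipschitz function. A manifold admits an isoperimetric metric and density if and only if it is a twisted sphere or is diffeomorphic to a product $\R\times N$; in particular, all exotic spheres of dimension $n\geq7$ do. A compact homogeneous manifold with its normalized volume is a round sphere as soon as \eqref{abstr} has a solution independent of $h$ for one $t\in(0,1/2)$. An isoperimetric density on Euclidean $\R^n$ with scalar covariance is Gaussian. If one Riemannian power $W^k$, $k\geq 2$, is isoperimetric, then all powers are, and their isoperimetric profile is Gaussian.
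\end{abstract}

\section{Introduction}

We begin with a classical property of spheres and Gaussian spaces. Let $(V,d,\mu)$ be a probability metric space and write $A^h=\{u:d(A,u)\leq h\}$. For $0<t<1$, call a Borel set $A$ with $\mu(A)\geq t$ \emph{$t$-optimal} if
\begin{equation}\label{opt}
\mu(A^h)\leq\mu(B^h)\qquad\text{for all $h>0$ and all $B$ with $\mu(B)\geq t$.}
\end{equation}
The space is \emph{isoperimetric} \cite{BS,Dz} if it has a $t$-optimal set for every $t$. Caps are optimal on the round sphere \cite{Levy,Schmidt}, and half-spaces are optimal for the standard Gaussian measure \cite{ST,Borell}.

Dzindzalieta \cite{Dz} showed that on an isoperimetric space the supremum
$$
D(x)=\sup\{\mu\{f-\E f\geq x\}:\ f\text{ integrable and $1$-Lipschitz}\}
$$
is attained by $f=-d(A,\cdot)$ with an optimal set $A$. The Gaussian case is due to Bobkov \cite{Bob}. The two spaces above are the only continuous examples in \cite{Dz}, and one would like to know how far the method extends. The definition gives little to start from. It prescribes no shape for the optimal sets, no relation between optimal sets of different measures, and no curvature bound.

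In this paper we determine, up to diffeomorphism, the manifolds that can be made isoperimetric (Theorem~\ref{main}). In Section~2 we show that the two classical examples are the only ones among compact homogeneous manifolds and among smooth positive densities with scalar covariance on $\R^n$, $n\geq2$. We also characterize the manifolds with isoperimetric powers.

The closest earlier work concerns Gromov's order on the distributions of Lipschitz functions \cite{Gromov}. Nakajima \cite{Nak} found an obstruction to the existence of a largest distribution. Nakajima and Shioya \cite{NS} studied spaces on which one Lipschitz function attains the variance bound given by an isoperimetric comparison. They obtained a foliation by minimizing geodesics and, for manifolds, the alternative between a twisted sphere and a product with a line. Our first theorem shows that \eqref{opt} already produces such a function. The ``only if'' part of Theorem~\ref{main} is this theorem combined with their rigidity result. The ``if'' part requires new constructions.

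\bigskip

A \emph{weighted manifold} is a complete connected smooth Riemannian manifold without boundary, equipped with its geodesic distance and a probability measure with a smooth positive density. From now on $V$ is a weighted manifold of dimension $n\geq2$. Put
$$
\mu^+(A)=\liminf_{h\downarrow0}\frac{\mu(A^h)-\mu(A)}h,\qquad I(t)=\inf\{\mu^+(A):\mu(A)=t\}.
$$
We use the following standard facts; see \cite[Section 2]{Mil} and \cite{Mor}. Orientability plays no role in them.
\begin{itemize}
\item[(G1)] The profile $I$ is continuous and positive on $(0,1)$, and $I(t)=I(1-t)$. It equals the least weighted perimeter of a set of measure $t$, and this minimum is attained. The weighted perimeter of $A$ is at most $\mu^+(A)$.
\item[(G2)] The boundary of a perimeter minimizer, understood as the support of its perimeter measure, is a smooth hypersurface of constant weighted mean curvature outside a closed set of dimension at most $n-8$. A boundary point is regular if a tangent cone there lies in a half-space, in particular if a ball touches the boundary there from one side.
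\end{itemize}
For a nonempty closed set $A$, the function $h\mapsto\mu(A^h)$ is absolutely continuous by the coarea formula, and it is strictly increasing until it reaches $1$. The closure of a $t$-optimal set is $t$-optimal, so we take optimal sets to be closed. Letting $h\to0$ in \eqref{opt} then gives $\mu(A)=t$ and $\mu^+(A)=I(t)$.

Define
$$
Q(t)=\int_{1/2}^t\frac{ds}{I(s)},\qquad L=Q(1-)=-Q(0+)\in(0,\infty].
$$
Let $\Psi$ be the symmetric distribution function that equals $Q^{-1}$ on $(-L,L)$. Integrating $\mu^+(A^h)\geq I(\mu(A^h))$ gives
\begin{equation}\label{iso}
\mu(A^h)\geq\Psi\bigl(Q(\mu(A))+h\bigr),\qquad 0<\mu(A)<1.
\end{equation}
A $1$-Lipschitz function on $V$ with distribution function $\Psi$ will be called a \emph{model function}.

\begin{theorem}\label{one}
A weighted manifold $V$ is isoperimetric if and only if it has a model function $F$. In that case $\{F\leq Q(t)\}$ is $t$-optimal for every $t$.
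\end{theorem}

\begin{proof}
If $F$ is a model function, then $\{F\leq Q(t)\}^h\subset\{F\leq Q(t)+h\}$. So these sublevel sets give equality in \eqref{iso} and are optimal.

Now let $V$ be isoperimetric. For $0<a<b<1$ put
$$
\Delta(a,b)=\sup\{d(A,B):\ \mu(A)\geq a,\ \mu(B)\geq1-b\}.
$$
This function is nonincreasing in $a$ and nondecreasing in $b$. By \eqref{iso},
\begin{equation}\label{sep}
\Delta(a,b)\leq Q(b)-Q(a).
\end{equation}
We shall prove equality. Fix $a$ and an $a$-optimal set $A$. Every $b\in(a,1)$ equals $\mu(A^h)$ for exactly one $h>0$, and optimality gives $\Delta(a,b)=h$. We claim that
\begin{equation}\label{dini}
\limsup_{\eta\downarrow0}\frac{\Delta(a-\eta,b)-\Delta(a,b)}{\eta}\geq\frac1{I(a)}\qquad\text{for almost every }b\in(a,1).
\end{equation}

Fix $o\in V$. For a positive integer $R$ let $\psi_R$ be the derivative of $h\mapsto\mu(A^h\setminus B(o,R))$. These functions decrease with $R$ and their integrals tend to $0$. Hence, for almost every $h$, all $\psi_R(h)$ exist and $\psi_R(h)\to0$. By absolute continuity such $h$ account for almost every $b$. Fix one of them, and fix $R$.

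Let $B=\{d(A,\cdot)\geq h\}$, so that $\mu(B)=1-b$, and let $K$ be the closed ball of radius $R+h+1$ about $o$. For $0<\eps<\min(1,h/2)$ put
$$
E=\{u\in A\cap K: d(B,u)<h+\eps\},\qquad
E'=\{u\in B: d(A\setminus K,u)<h+\eps\}.
$$
Then $d(A\setminus E,B\setminus E')\geq h+\eps$. The set $E'$ lies in $\{h\leq d(A,\cdot)<h+\eps\}$ and misses $B(o,R)$. Therefore
\begin{equation}\label{Eprime}
\mu(E')\leq\eps\psi_R(h)+o(\eps).
\end{equation}
Next we show, in the manner of Kneser's estimate for parallel sets \cite{Kn}, that
\begin{equation}\label{kneser}
\mu(E)\leq e^{C\eps}\mu(A^\eps\setminus A),
\end{equation}
where $C$ does not depend on $\eps$. Take a finite set $Z\subset B$ and put $E_Z=\{u\in E:d(Z,u)<h+\eps\}$. Almost every $u\in E_Z$ has a unique nearest point $z\in Z$ and lies outside its cut locus. Move $u$ a distance $\eps$ towards $z$. This map is injective, because an interior point of a shortest segment to $Z$ has no other shortest segment to $Z$. In polar coordinates about $z$ the map is $r\mapsto r-\eps$. All the segments lie in the compact set $K^{h+1}$. So by Bishop's comparison theorem the logarithmic $r$-derivative of the polar density of $\mu$ is at most a constant $C$ along them, for $r\geq h/2$. The image of $E_Z$ thus has measure at least $e^{-C\eps}\mu(E_Z)$. It lies in $A^\eps\cap\{d(B,\cdot)<h\}\subset A^\eps\setminus A$. Letting $Z$ increase to a dense subset of $B$ proves \eqref{kneser}.

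Since $\mu^+(A)=I(a)$, the right side $\eta$ of \eqref{kneser} equals $(I(a)+o(1))\eps$ along some sequence $\eps\to0$. By \eqref{iso}, enlarging $B\setminus E'$ by $Q(b+\mu(E'))-Q(b)$ gives a set of measure at least $1-b$. Together with \eqref{Eprime} this yields
$$
\Delta(a-\eta,b)\geq h+\eps-\eps\,\frac{\psi_R(h)}{I(b)}-o(\eps).
$$
Letting $\eps\to0$ along the sequence, and then $R\to\infty$, proves \eqref{dini}.

By monotonicity, $\Delta$ and the left side of \eqref{dini} are measurable in $(a,b)$. Fubini's theorem shows that, for almost every $b$, inequality \eqref{dini} holds for almost every $a<b$. The increment of a monotone function dominates the integral of its derivative, so $\Delta(a,b)\geq Q(b)-Q(a)$ for these $b$ and all $a<b$. Monotonicity in $b$ extends this to all $b$. Thus \eqref{sep} is an equality.

Consequently, if $A_a$ is $a$-optimal, the distribution function of $F_a=Q(a)+d(A_a,\cdot)$ equals $\Psi$ on $[Q(a),\infty)$. For $a<1/2$ each $F_a$ has median $0$, so it vanishes somewhere in a fixed ball of measure greater than $1/2$. By the Arzel\`a--Ascoli theorem the $F_a$ converge locally uniformly along a sequence $a\to0$. The limit is a model function.
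\end{proof}

The next lemma is essentially the rigidity theorem of \cite{NS} in our setting. We prove it in the form that we need.

\begin{lemma}\label{lines}
Let $F$ be a model function and $U=\{|F|<L\}$.
\begin{itemize}
\item[(i)] Each point of $U$ lies on exactly one unit speed geodesic $\gamma$ with $F(\gamma(x))=x$ for $|x|<L$. We call it an $F$-line.
\item[(ii)] The set $N=\{F=0\}$ is a smooth hypersurface. The $F$-lines define a diffeomorphism $(-L,L)\times N\to U$, under which $\mu$ is a product measure.
\item[(iii)] If $L<\infty$, then $F+L=d(p,\cdot)$ and $L-F=d(q,\cdot)$ for some $p,q\in V$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $-L<x<y<L$. The closed set $\{F\leq x\}^{y-x}$ lies in $\{F\leq y\}$ and, by \eqref{iso}, has the same measure. It therefore contains the open set $\{F<y\}$. Hence $d(\{F\leq x\},u)=F(u)-x$ whenever $x<F(u)<L$. The same applies to the model function $-F$.

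For $x<F(u)<y$, join a shortest segment from $\{F\leq x\}$ to $u$ with one from $u$ to $\{F\geq y\}$. The resulting curve has length $y-x$, and $F$ increases by at least $y-x$ along it. So it is a minimizing geodesic on which $F$ grows with unit speed. It has no corner at $u$ for any choice of the two segments, which gives uniqueness. Letting $x\to-L$ and $y\to L$ proves (i).

The set $\{F\leq x\}$ minimizes perimeter. Small balls centred on the $F$-lines touch each point of $\{F=x\}$ from both sides. By (G2), this level is a smooth hypersurface of constant weighted mean curvature. The $F$-lines minimize the distance to $N$, so they are normal to $N$ and have no focal points for $|x|<L$. The map in (ii) is therefore a bijective local diffeomorphism. In these coordinates the logarithmic $x$-derivative of the density of $\mu$ is the weighted mean curvature of the level. It depends on $x$ alone, which proves (ii).

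If $L<\infty$, let $p$ be the initial point of an $F$-line, so that $F(p)=-L$. The closed ball of radius $r$ about $p$ lies in $\{F\leq r-L\}$. Applying \eqref{iso} to small balls about $p$ shows that its measure is at least $\Psi(r-L)$. So it contains $\{F<r-L\}$, and $d(p,\cdot)=F+L$. The same argument for $-F$ gives $q$.
\end{proof}

A \emph{twisted sphere} is a manifold obtained by gluing two closed $n$-discs along a diffeomorphism of their boundaries. Every exotic sphere of dimension $n\geq7$ is of this form \cite{Smale}. We can now state the classification.

\begin{theorem}\label{main}
A connected smooth manifold of dimension $n\geq2$ without boundary can be made into an isoperimetric weighted manifold if and only if it is a twisted sphere or is diffeomorphic to $\R\times N$ for some manifold $N$. On a twisted sphere the measure can be taken to be the normalized Riemannian volume.
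\end{theorem}

The proof uses the following theorem of Brendle \cite[Theorem 1.4]{Br}. Let $n\geq3$, let $g_0$ be the unit round metric on $S^{n-1}$, and let $dr^2+y(r)^2g_0$ be a smooth metric on a ball. Suppose that, for $r>0$,
\begin{equation}\label{brendle}
\begin{gathered}
y'>0,\qquad \frac{y''}y+\frac{1-y'^2}{y^2}>0,\\
2\frac{y''}y-(n-2)\frac{1-y'^2}{y^2}\quad\text{is nondecreasing.}
\end{gathered}
\end{equation}
Then every closed connected embedded hypersurface of constant mean curvature in the ball is a sphere $\{r=\mathrm{const}\}$.

\begin{proof}
\emph{Necessity.} Take a model function from Theorem~\ref{one} and apply Lemma~\ref{lines}. If $L=\infty$, then $V=U$ is diffeomorphic to $\R\times N$. If $L<\infty$, every geodesic issuing from $p$ or $q$ follows an $F$-line, and so it minimizes up to length $2L$. The closed balls of radius $L$ about $p$ and $q$ are then smooth discs. They cover $V$ and meet along their common boundary $N$.

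\medskip
\emph{The manifolds $\R\times N$.} Give $N$ a complete metric, fix $o\in N$, and identify $T_oN$ with $\R^{n-1}$. Let $P_v$ be parallel transport along the geodesic $s\mapsto\exp_o(sv)$, $0\leq s\leq1$, and put
$$
\Pi(v,\zeta)=\exp_{\exp_ov}\bigl(\eta(v)P_v\zeta\bigr).
$$
Here the smooth function $\eta>0$ is so small that each $\Pi(v,\cdot)$ is a $1$-Lipschitz embedding of $\{|\zeta|\leq2\}$. Let $\xi,w$ be independent standard Gaussian vectors in $\R^{n-1}$ and let $\zeta=w/\sqrt{1+|w|^2}$. For fixed $v$, the point $\Pi(v,\zeta)$ has a compactly supported density $k(v,\cdot)$. It is smooth in both variables and positive at $\exp_ov$.

Choose a smooth increasing function $M\geq1$ such that, for $|v|\leq r$, the number $M(r)$ bounds $|\partial_v\Pi|$ on $\{|\zeta|\leq1\}$ and all covariant derivatives of $k(v,\cdot)$ of order at most $r$. Let $T$ be the inverse of the map $v\mapsto M(|v|)v$. Then
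$$
\|DT(\xi)\|\leq 1/M(|T\xi|),\qquad M(|T\xi|)\leq M(1)+|\xi|.
$$
By the first bound, $(\xi,w)\mapsto\Pi(T\xi,\zeta)$ is $2$-Lipschitz. Its distribution $m$ has density $\E k(T\xi,\cdot)$. This density is positive because $\exp_o$ is onto. It is smooth by the second bound and dominated convergence.

Halve the distances on $N$, and equip $\R\times N$ with the product metric and the product of the standard Gaussian measure and $m$. This space is a $1$-Lipschitz image of a standard Gaussian space, so $\mu(A^h)\geq\Phi(\Phi^{-1}(\mu(A))+h)$, where $\Phi$ is the standard normal distribution function. The sets $(-\infty,x]\times N$ give equality, and the space is isoperimetric.

\medskip
\emph{Twisted spheres.} For $n=2$ take the round metric. For $n\geq3$ we build a thin spindle which is a contraction of the round sphere, with smoothed tips. L\'evy's theorem will handle all but the smallest volumes, and Brendle's theorem will handle the rest.

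\emph{Step 1. The metric.} By Moser's theorem \cite{Moser}, after an isotopy the gluing map $\varphi$ preserves the volume of $(S^{n-1},g_0)$. Choose a smooth family of metrics $g_\tau$, $0\leq\tau\leq1$, all with the same volume element, equal to $g_0$ for $\tau\leq1/3$ and to $\varphi^*g_0$ for $\tau\geq2/3$. Pointwise rescaled convex combinations will do. Fix $\Lambda\geq1$ with $g_\tau\leq\Lambda^2g_0$, and fix $\eps\in(0,1)$ with $\eps^{1/n-1}>\Lambda$. Below, positive constants $c,C$ depend only on these data. All volumes and perimeters are divided by the volume of $(S^{n-1},g_0)$.

On the unit sphere $S^n$ replace the polar distance $r\in(0,\pi)$ by $s=\eps^{n-1}\int_0^r\sin^{n-1}u\,du\in(0,S)$, and put $Y_0(s)=\eps\sin r$. For a positive function $Y$ with $Y(s)=Y(S-s)$, consider the following metrics on $(0,S)\times S^{n-1}$:
$$
\hat g=Y_0^{2-2n}ds^2+\eps^{-2}Y_0^2g_0,\qquad g=Y^{2-2n}ds^2+Y^2g_{s/S}.
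$$
The first is the unit round metric. Their normalized volume measures coincide. For $g$, the set $\{s\leq v\}$ has volume $v$ and perimeter $J(v)=Y(v)^{n-1}$.

For $\delta\geq0$ put
$$
G_\delta(z)=z+\frac{(1-\eps^2)z}{z+\delta^2},\qquad w_\delta(y)=\sqrt{1-G_\delta(y^2)},\qquad 0<y<\eps,
$$
and define $Y_\delta(s)$ for small $s$ by
\begin{equation}\label{Y}
s=\int_0^{Y_\delta(s)}\frac{y^{n-1}}{w_\delta(y)}\,dy.
\end{equation}
For $\delta=0$ this agrees with the earlier $Y_0$. The function $w_\delta$ is decreasing and $w_0\leq w_\delta\leq1$. Hence
$$
Y_0\leq Y_\delta\leq(ns)^{1/n},\qquad 0<sY_\delta'/Y_\delta\leq1/n.
$$
We shall choose first a small $s_0\in(0,S/4)$ and then a small $\delta>0$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,s_0/2]$ and to $0$ for $s\geq s_0$. Set $Y=\chi Y_\delta+(1-\chi)Y_0$ on $(0,S/2]$ and extend it symmetrically. Near $s=0$ the metric $g$ is $dy^2/w_\delta(y)^2+y^2g_0$, which is smooth at $y=0$. The other end is the same after applying $\varphi$. Thus $g$ is a smooth metric on the given twisted sphere.

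As $\delta\to0$, we have $Y\to Y_0$ smoothly on $[s_0/2,s_0]$. So for small $\delta$,
\begin{equation}\label{growth}
0<sJ'(s)/J(s)\leq\beta=1-\frac1{2n},\qquad 0<s\leq s_0.
\end{equation}
Moreover, \eqref{brendle} holds on the two polar balls $\{s<S/3\}$ and $\{s>2S/3\}$. Indeed, if $y'^2=1-G(z)$ with $z=y^2$, then the last two expressions in \eqref{brendle} are $G/z-G'$ and $-2G'-(n-2)G/z$. For every $G_\delta$ the first is positive and the second is increasing. For $G_0$ the second has derivative $(n-2)(1-\eps^2)/z^2>0$, so the conditions persist on $[s_0/2,s_0]$ for small $\delta$.

Let $P(v)$ be the least $g$-perimeter of a set of volume $v$. It suffices to prove $P=J$. The balls about a pole then give equality in \eqref{iso}, and so they are optimal.

\emph{Step 2. Volumes between $s_0$ and $S-s_0$.} We have $Y_0(s)\sim(n\eps s)^{1/n}$ as $s\to0$. By the choice of $\eps$, it follows that $\Lambda Y\leq Y_0/\eps$ everywhere if $s_0$ is small. Also $Y\geq Y_0$. Hence $g\leq\hat g$, and the identity extends to a $1$-Lipschitz map from the round sphere which preserves the normalized measure. L\'evy's theorem gives $P\geq Y_0^{n-1}$. Therefore $P=J$ on $[s_0,S-s_0]$.

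\emph{Step 3. A counterexample has small diameter.} By symmetry it remains to rule out
$$
\kappa=\inf_{0<v\leq s_0}P(v)/J(v)<1.
$$
Step 2 gives $\kappa\geq c$. On a closed manifold the profile is asymptotically Euclidean at small volumes \cite{BMe}, so $P(v)/J(v)\to1$ as $v\to0$. Thus the infimum is attained at some $v$. Let $\Omega$ be a perimeter minimizer of volume $v$.

By \eqref{growth}, $J'(s)\leq\beta J(m)/m$ for $m\leq s\leq s_0$. So for $0<m\leq v/2$,
$$
J(m)+J(v-m)-J(v)\geq(1-\beta)J(m)\geq cm^{1-1/n}.
$$
Let $z$ be a density point of $\Omega$, and let $m(r)$ be the volume of $\Omega\cap B(z,r)$. Cut $\Omega$ along the boundary of this ball and apply the definition of $\kappa$ to both parts. For almost every $r$ this gives
$$
2m'\geq\kappa\bigl(J(m)+J(v-m)-J(v)\bigr)\geq c\min(m,v-m)^{1-1/n}.
$$
Integration shows that $\Omega\subset B(z,Cv^{1/n})$ up to a null set. If $s_0$ is small, the closure of this ball lies either in $\{S/4<s<3S/4\}$ or in one of the polar balls.

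\emph{Step 4. Both locations are impossible.} On $\{S/4<s<3S/4\}$ the metric does not depend on $s_0$ or $\delta$. There, normal coordinates and the Euclidean isoperimetric inequality give
$$
P(v)\geq(nv)^{1-1/n}(1-Cv^{2/n}).
$$
On the other hand, given any $K$, we have $1/w_\delta(y)\geq1+G_\delta(y^2)/2\geq1+Ky^2$ for $y\leq(ns_0)^{1/n}$, provided $s_0$ and $\delta$ are small. Then \eqref{Y} and $cv^{1/n}\leq Y(v)\leq Y_\delta(v)$ imply
$$
J(v)\leq(nv)^{1-1/n}(1+cKv^{2/n})^{-1+1/n}.
$$
Choose $K$ large in terms of $c$ and $C$, and then $s_0$ small. We get $P(v)>J(v)$, a contradiction.

Suppose finally that $\Omega$ lies in a polar ball. By spherical symmetrization \cite{MHH} we may assume that it is invariant under the group $O(n-1)$ fixing an axis. Its singular set is invariant and has dimension at most $n-8$, so it lies on the axis. A tangent cone at a point of the axis is an $O(n-1)$-invariant minimal cone. Its link consists of minimal latitude spheres, so the cone is a hyperplane. By (G2) the boundary of $\Omega$ is smooth, and by Brendle's theorem its components are spheres centred at the pole. The outermost one encloses volume at least $v$ and so has area at least $J(v)$. This contradicts $\kappa<1$.
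\end{proof}

\section{Spheres, Gaussian spaces and corollaries}

We now return to deviations from the mean and to the two classical examples. A simple consequence of Theorem~\ref{one} will be used several times.

\begin{lemma}\label{var}
Let $V$ be isoperimetric, with model function $F$. Then $\sigma^2=\Var F$ is finite. Every $1$-Lipschitz $f$ has $\Var f\leq\sigma^2$, with equality only if $f-\E f$ has distribution function $\Psi$. If $f_1,f_2$ are independent, have variance $\sigma^2$, and $f_1$, $f_2$, $(f_1+f_2)/\sqrt2$ are all $1$-Lipschitz, then $\Psi(x)=\Phi(x/\sigma)$.
\end{lemma}

\begin{proof}
For $a<1/2$ the set $\{|F|\geq-Q(a)\}$ shows that $I(2a)\leq2I(a)$. Iteration gives $I(a)\geq ca$ on $(0,1/2]$, so $F$ has exponential tails. By \eqref{sep}, the quantile function $Q_f$ of $f$ satisfies $Q_f(b)-Q_f(a)\leq Q(b)-Q(a)$ for $a<b$. The variance bound and its equality case follow from
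$$
\Var f=\iint_{0<a<b<1}\bigl(Q_f(b)-Q_f(a)\bigr)^2\,da\,db.
$$
In the last assertion, all three functions have distribution $\Psi$ after centring. By induction so does the normalized sum of $2^j$ independent copies of $F$, and the central limit theorem applies.
\end{proof}

Integrating the isoperimetric inequality gives an upper bound for $D$ on any weighted manifold. The first corollary says when this bound is exact.

\begin{corollary}\label{dev}
For $0<t<1$ put $x_t=\int_t^1(1-s)I(s)^{-1}ds$. If $x_t<\infty$, then $D(x_t)\leq t$, and equality implies that $V$ has a $t$-optimal set. The manifold $V$ is isoperimetric if and only if $x_t<\infty$ and $D(x_t)=t$ for all $t$. In that case $D(x_t)$ is attained by the truncation $\min(F,Q(1-t))$ of one fixed function $F$.
\end{corollary}

\begin{proof}
As in \cite{Dz}, if $A=\{f-\E f\geq x\}$ is nonempty, then $f-\E f\geq x-d(A,\cdot)$, so $x\leq\E d(A,\cdot)$. By \eqref{iso},
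\begin{equation}\label{mean}
\E d(A,\cdot)=\int_0^\infty(1-\mu(A^h))\,dh\leq x_{\mu(A)}.
\end{equation}
Since $x_t$ is strictly decreasing, $D(x_t)\leq t$.

If equality holds, there are closed sets $A_j$ with $\mu(A_j)\to t$ and $\E d(A_j,\cdot)\geq x_t$. A subsequence of $d(A_j,\cdot)$ converges locally uniformly to some $f\geq0$, and it is uniformly integrable by \eqref{iso}. The set $A=\{f=0\}$ has $\mu(A)\geq t$ and $\E d(A,\cdot)\geq\E f\geq x_t$. By \eqref{mean}, $\mu(A)=t$ and \eqref{iso} is an equality for all $h$. So $A$ is $t$-optimal.

Finally, let $F$ be a model function and $f=\min(F,Q(1-t))$. Then $Q(1-t)-\E f=x_t$, which is finite by Lemma~\ref{var}, and $\mu\{f=Q(1-t)\}=t$.
\end{proof}

After the sphere of L\'evy and Schmidt, the natural spaces to try are compact groups, Grassmannians and other homogeneous manifolds. Rigidity of the sphere in the isoperimetric problem is usually derived from a lower Ricci bound; see \cite{CM}. For homogeneous manifolds no such bound is needed, and a single optimal set suffices.

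\begin{theorem}\label{hom}
Let $V$ be a compact connected homogeneous Riemannian manifold of dimension $n\geq2$ with its normalized volume. If $V$ has a $t$-optimal set for some $t\in(0,1)$, then it is flat or is covered by a compact symmetric space of rank one. If this holds for some $t<1/2$, then $V$ is a round sphere.
\end{theorem}

\begin{proof}
\emph{The optimal set is the complement of an embedded ball.} Let $A$ be $t$-optimal, and let $d(A,\cdot)$ attain its maximum $\rho$ at $q$. Then $A\subset A'=\{d(q,\cdot)\geq\rho\}$. If $\mu(A')>t$, the set $\{d(q,\cdot)\geq\rho+\eps\}$ has measure at least $t$ for small $\eps$. Its $\rho$-enlargement misses a ball, whereas $A^\rho=V$, contradicting optimality. So $A'\setminus A$ is null.

The set $A$ minimizes perimeter. Its boundary $\Sigma$, in the sense of (G2), lies in $\{d(q,\cdot)=\rho\}$. Each point of $\Sigma$ is touched by a small ball inside $B(q,\rho)$, so $\Sigma$ is a smooth closed hypersurface. A shortest segment from $q$ to $u\in\Sigma$ is normal to $\Sigma$ and arrives from the side not occupied by $A$. It is therefore unique, and its initial direction $\xi(u)\in S^{n-1}$ is smooth in $u$. Since $\exp_q(\rho\xi(u))=u$, the map $\xi$ is an injective immersion, hence a diffeomorphism onto $S^{n-1}$. So every geodesic from $q$ is uniquely minimizing at time $\rho$ and has no conjugate point there. Thus $\rho$ is smaller than the injectivity radius at $q$, and $A=A'$.

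\emph{The manifold is harmonic.} Let $\theta(s,\xi)$ be the density of $\mu$ in polar coordinates about $q$. Suppose that $\theta(r,\cdot)$ and $\theta(\rho,\cdot)$ are not proportional for some $0<r<\rho$. Choose a smooth function $\phi$ on $S^{n-1}$ with
$$
\int\phi\,\theta(\rho,\cdot)<0<\int\phi\,\theta(r,\cdot).
$$
On a neighbourhood of the annulus $\{r\leq s\leq\rho\}$, the gradient of $s-\eps\phi(\xi)$ has length $1+O(\eps^2)$. So, for a large constant $C$ and small $\eps>0$, the sets
$$
A_\eps=V\setminus\{s<\rho+\eps\phi(\xi)\},\qquad B_\eps=\{s\leq r+\eps\phi(\xi)-C\eps^2\}
$$
are at distance greater than $h=\rho-r$. But $\mu(A_\eps)>t$ and $\mu(B_\eps)>\mu(B(q,r))=1-\mu(A^h)$, contradicting optimality. Hence all the functions $\theta(r,\cdot)$, $r\leq\rho$, are proportional. Letting $r\to0$ shows that they are constant.

By homogeneity the same holds about every point, that is, $V$ is locally harmonic. It is therefore Einstein \cite[Chapter 6]{Besse}. If the Einstein constant is nonpositive, Killing fields are parallel by Bochner's theorem. They span every tangent space, so $V$ is flat. Otherwise the universal cover is compact and, by analyticity, harmonic. Szab\'o \cite{Sz} proved that a compact simply connected harmonic manifold is symmetric of rank one. This gives the first assertion.

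\emph{The case $t<1/2$.} Now write $\theta(s)$ for the derivative of $\mu(B(q,s))$, $s\leq\rho$. Since $\mu(B(q,\rho))=1-t>t$, there is $r<\rho$ with $\mu(B(q,r))=t$. The perimeter minimality of $A$ gives $\theta(\rho)\leq\theta(r)$, which excludes the flat case.

In the remaining cases, after scaling, $\theta(s)=c\sin^as\cos^bs$ with $a=n-1$. We use this formula on $(0,\ell)$, where $\ell$ is the diameter of the universal cover. For a sphere $b=0$ and $\ell=\pi$. For the other spaces $b\in\{1,3,7\}$, $b<a$ and $\ell=\pi/2$. The integral $\int_0^\ell\theta$ is the number $k$ of sheets of the covering. The function $\theta$ is strictly log-concave, so $\rho$ lies to the right of its mode. Let $r'$ be the point to the left of the mode with $\theta(r')=\theta(\rho)$. Then $r'\leq r$, and
\begin{equation}\label{tails}
\int_0^{r'}\theta\leq t\leq k-1+t=\int_\rho^\ell\theta.
\end{equation}
For $b=0$ the two integrals are equal, so $k=1$ and $V$ is a round sphere.

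Let $0<b<a$. Put $X=a\cot s$ and $Z=b\tan s$. Then
$$
H=(\log\theta)'=X-Z,\qquad XZ=ab,\qquad -H'=a+b+X^2/a+Z^2/b.
$$
For $\eta>0$, the values of $X$ and $Z$ are interchanged between the two points where $H=\eta$ and $H=-\eta$. As $b<a$, the value of $|H'|$ is smaller at the first, which is the left one. Integrating $d\log\theta=H\,dH/H'$ from the mode shows that $\theta$ is also smaller at the left point. Equivalently, of two points with the same value of $\theta$, the left one has the smaller $|H|$. Since $\theta\,ds=|d\theta|/|H|$, we get $\int_0^{r'}\theta>\int_\rho^\ell\theta$. This contradicts \eqref{tails}.
\end{proof}

The restriction $t<1/2$ is sharp. On the real projective plane, discs of measure at most $1/2$ minimize perimeter \cite{HHM}. The complement of a disc of measure $1/2$ therefore gives equality in \eqref{iso} and is $\frac12$-optimal. Theorem~\ref{hom} and Corollary~\ref{dev} have the following consequence.

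\begin{corollary}
If $V$ is as in Theorem~\ref{hom} and is not a round sphere, then $D(x_t)<t$ for every $t\in(0,1/2)$.
\end{corollary}

We turn to Gaussian spaces. Bobkov and Houdr\'e \cite{BH} characterized Gaussian measures among powers of measures on the line by the optimality of coordinate half-spaces; see also \cite{KPS,Ol}. In those results the shape of the optimal sets is a hypothesis. For smooth positive densities it is a conclusion, and no product structure has to be assumed.

\begin{corollary}\label{eucl}
Let $\mu$ be a probability measure with a smooth positive density on Euclidean $\R^n$, $n\geq2$, and suppose that the space is isoperimetric. Then there is a unit vector $e$ such that all half-spaces with normal $e$ are optimal and $\mu$ is the product of its marginals on $\R e$ and $e^\perp$. The covariance matrix of $\mu$ is finite. If it is a multiple of the identity, then $\mu$ is Gaussian.
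\end{corollary}

\begin{proof}
The space is not compact, so $L=\infty$ by Lemma~\ref{lines}. Let $x\mapsto u+xe$ be an $F$-line. For every $z$ and $x$,
$$
x-|z-u-xe|\leq F(z)\leq -x+|z-u+xe|.
$$
Letting $x\to\infty$ gives $F(z)=\langle z-u,e\rangle$. The first assertion follows from Theorem~\ref{one} and Lemma~\ref{lines}(ii), and the covariance is finite by Lemma~\ref{var}.

If the covariance is scalar, every linear functional of norm one has variance $\sigma^2$. Apply Lemma~\ref{var} to $\langle\cdot,e\rangle$ and $\langle\cdot,e'\rangle$ for a unit vector $e'\perp e$. It shows that $\Psi$ is normal. By the equality case of the same lemma, every linear functional is then normally distributed.
\end{proof}

For graphs, Bezrukov and Serra \cite{BS} proved a local-global principle which deduces the optimality of simplicial orders on all powers from the low-dimensional cases. Our last result is a principle of this kind for Riemannian products, with no order prescribed. (Profiles of high powers of general manifolds are studied in \cite{BMa,Yu}.)

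Say that a weighted manifold $(W,m)$ is of \emph{Gaussian type} if, for some $\sigma>0$,
\begin{equation}\label{gauss}
m(A^h)\geq\Phi\bigl(\Phi^{-1}(m(A))+h/\sigma\bigr)\qquad\text{for all $A$ and $h>0$},
\end{equation}
and some $1$-Lipschitz function on $W$ is normally distributed with variance $\sigma^2$. Products carry the Riemannian product metric and the product measure.

\begin{theorem}\label{prod}
Let $V=V_1\times\dots\times V_k$, $k\geq2$, be an isoperimetric product of weighted manifolds of positive dimension, with model function $F$. Then $V$ is not compact, and either $F$ depends on one factor only or $F$ is normally distributed. For a weighted manifold $W$ of positive dimension, the following are equivalent:
\begin{itemize}
\item[(a)] $W^k$ is isoperimetric for some $k\geq2$;
\item[(b)] $W^k$ is isoperimetric for all $k\geq1$;
\item[(c)] $W$ is of Gaussian type.
\end{itemize}
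\end{theorem}

\begin{proof}
Suppose that $L<\infty$. Then all geodesics from $p$ reach $q$. A geodesic tangent to one factor leaves the other coordinates fixed, so using two different factors we get $q=p$, which is absurd. Thus $L=\infty$, the manifold is not compact, and $F$ is smooth with $|\nabla F|=1$.

Let $\nabla_iF$ be the component of the gradient along $V_i$, and put $\alpha_i=|\nabla_iF|$. We claim that $\alpha_i$ is constant. The projection onto a factor is parallel, so
\begin{equation}\label{hess}
d(\alpha_i^2)=2\Hess F(\nabla_iF,\cdot).
\end{equation}
At a point where $\alpha_i$ is $0$ or $1$ the right side vanishes, because $\Hess F(\nabla F,\cdot)=0$. At any other point, write the $F$-line as $x\mapsto(\gamma_1(\alpha x),\gamma_2(\beta x))$. Here $\alpha,\beta>0$, $\alpha^2+\beta^2=1$, and $\gamma_1,\gamma_2$ are unit speed geodesics in $V_i$ and in the product of the other factors. Both minimize on all of $\R$, so $(s,t)\mapsto(\gamma_1(s),\gamma_2(t))$ is a distance preserving embedding of the Euclidean plane. The argument of Corollary~\ref{eucl} gives $F=\alpha s+\beta t$ on this plane. Since $|\nabla F|=1$, we have $\nabla F=(\alpha\gamma_1'(s),\beta\gamma_2'(t))$ there. This field is parallel in the $s$-direction, so \eqref{hess} vanishes again. The claim follows.

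Let $\Var_i$ denote the variance in the $i$th coordinate. Each section of $F$ in that coordinate is $\alpha_i$-Lipschitz and can be regarded as a function on $V$. The Efron--Stein inequality and Lemma~\ref{var} give
$$
\sigma^2=\Var F\leq\sum_i\E\Var_iF\leq\sum_i\alpha_i^2\sigma^2=\sigma^2.
$$
Hence each factor with $\alpha_i>0$ carries a $1$-Lipschitz function $f_i$ of variance $\sigma^2$. If there is only one such factor, $F$ depends on it alone. If there are two, Lemma~\ref{var} applies to the corresponding functions, and $F$ is normal.

Assume (a). The argument above gives a $1$-Lipschitz function $f$ on $W$ of variance $\sigma^2$. Apply Lemma~\ref{var} to copies of $f$ on two different factors. It shows that $\Psi(x)=\Phi(x/\sigma)$ and that $f$ is normal. Inequality \eqref{iso} for the sets $A\times W^{k-1}$ is \eqref{gauss}, so (c) holds.

Assume (c). Barthe and Maurey \cite{BMa} proved that \eqref{gauss} passes to Riemannian powers with the same $\sigma$. The sublevel sets of the normal function on the first factor give equality, so (b) holds. Clearly (b) implies (a).
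\end{proof}

Theorems~\ref{hom} and~\ref{prod} depend on the Riemannian setting. The discrete cube is homogeneous and is a power, and it is isoperimetric by Harper's theorem \cite{Harper}.

\end{document}
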